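# Enclosing parallelepipeds and inscribed ellipsoids for the OLS-set of interval regression: almost polynomial hardness and an $O(p^{1/4})$-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with exact inputs and interval outputs, the possible values of the least squares estimator form a zonotope in $\mathbb R^p$. We study three optimal descriptions of this set when it is full-dimensional and $p$ is part of the input: the smallest enclosing parallelepiped, the largest inscribed ellipsoid, and the tightest pair of homothetic inner and outer ellipsoids. Volumes are compared through their $p$th roots. Unless NP has quasi-polynomial algorithms, none of the three optima can be approximated in polynomial time within $2^{(\log p)^{1-\varepsilon}}$, for any fixed $\varepsilon>0$. Under the Exponential Time Hypothesis, the factor $p^{1/(\log\log p)^6}$ is excluded as well. The main tool is a reduction which turns the inradius of one zonotope into the mean radius of the largest ellipsoid in another, with arbitrarily small relative error. On the positive side, we approximate all three optima within $2p^{1/4}$ in deterministic polynomial time, improving on the factor $\sqrt p$ given by ellipsoidal rounding.

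**Keywords:** Interval data; Possibilistic regression; Zonotope; John ellipsoid; Hardness of approximation

## 1. Introduction

Let $y=X\beta+e$ be a linear regression model with $n$ observations and $p$ parameters, where $X$ has full column rank. The Ordinary Least Squares (OLS) estimate of $\beta$ is $Qy$ with $Q=(X^TX)^{-1}X^T$. If $y$ is known only up to intervals, then the estimate is known only up to a set. We ask how well an efficient algorithm can describe this set by a simple shape.

### 1.1. The OLS-set

Suppose that $X$ is exact and $y$ lies in a box $\boldsymbol y=[\underline y,\overline y]$. Černý, Antoch and Hladík [6] call this the *crisp input – interval output model* and study its *OLS-set* $\{Qy:y\in\boldsymbol y\}$. After a translation, this set is the zonotope

$$Z=\sum_{i=1}^n[-g_i,g_i],\qquad g_i=\tfrac12(\overline y_i-\underline y_i)Q_i,$$

where $Q_i$ is the $i$th column of $Q$. Its support function is

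$$h(v)=\max_{\xi\in Z}v^T\xi=\sum_{i=1}^n|g_i^Tv|. \tag{1}$$

We always assume that the data are rational and that $Z$ is full-dimensional. Zero generators are discarded.

Every such zonotope is an OLS-set. If $G$ has columns $g_1,\dots,g_n$, the design $X=G^T(GG^T)^{-1}$ gives $Q=G$, and we take $\boldsymbol y=[-1,1]^n$. All intervals then have the same width, as they do for rounded data.

### 1.2. Motivation

The set $Z$ may have exponentially many vertices and facets, and its interval hull may overestimate it badly [6]. Three other descriptions are natural.

- An *enclosing parallelepiped* is an interval enclosure after a linear change of parameters. The smallest one identifies the $p$ linear combinations of parameters whose ranges describe $Z$ best. The same problem arises in controlling the wrapping effect [16] and in order reduction of zonotopes [15].
- An *inscribed ellipsoid* consists of estimates that can really occur. It certifies that a given amount of uncertainty is unavoidable.
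- A *pair of homothetic ellipsoids* locates the boundary of $Z$ from both sides. Such pairs are the subject of [6, Section 4.3].

### 1.3. Three measures of quality

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values of the entries. For a positive definite $A$, let $\mathcal E(A)=\{\xi:\xi^TA^{-1}\xi\le1\}$. Comparing support functions gives

$$\mathcal E(A)\subseteq Z\iff v^TAv\le h(v)^2\ \text{ for all }v. \tag{2}$$

The *mean radius* of an ellipsoid or a parallelepiped is

$$\operatorname{rad}\mathcal E(A)=(\det A)^{1/(2p)},\qquad \operatorname{rad}\mathcal P=\tfrac12(\operatorname{vol}\mathcal P)^{1/p}.$$

A factor $\alpha$ in mean radius is a factor $\alpha^p$ in volume. By symmetry and convexity, it suffices to consider bodies centered at the origin.

**Definition 1.**

(a) $\operatorname{par}(Z)$ is the least mean radius of a parallelepiped containing $Z$.

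(b) $\operatorname{ell}(Z)$ is the greatest mean radius of an ellipsoid contained in $Z$.

(c) $\operatorname{dist}(Z)$ is the least $\lambda$ such that $\mathcal E\subseteq Z\subseteq\lambda\mathcal E$ for some ellipsoid $\mathcal E$. This is the Banach–Mazur distance from $Z$ to the ball.

The next fact goes back to Dvoretzky and Rogers [9].

**Lemma 2.** $\operatorname{ell}(Z)\le\operatorname{par}(Z)\le\sqrt{\mathrm e}\,\operatorname{ell}(Z)$.

**Proof.** If $\mathcal E(A)\subseteq[-1,1]^p$, then all $A_{kk}\le1$, so $\det A\le1$. After a linear change of coordinates, this gives the first inequality.

For the second, let the largest inscribed ellipsoid be the unit ball. By John's theorem [14], there is a random unit vector $u$ with $h(u)=1$ and $\mathbb E\,uu^T=I/p$. Independent copies satisfy

$$\mathbb E\det(u_1,\dots,u_p)^2=p!/p^p\ge\mathrm e^{-p}.$$

For some outcome, the enclosure $\{\xi:|u_k^T\xi|\le1\text{ for all }k\}$ therefore has mean radius at most $\sqrt{\mathrm e}$. □

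### 1.4. Earlier work

Černý [5] computed a pair of ellipsoids with ratio $(1+\varepsilon)p$ in polynomial time, and [6] asked whether $(1+\varepsilon)\sqrt p$ is possible. Lewis weights [7,18] give a positive answer, which we recall in Lemma 10. They approximate all three quantities of Definition 1 within $O(\sqrt p)$. We know of no earlier guarantee with a smaller exponent, and of no earlier inapproximability result by an unbounded factor for these quantities. Practical methods can be found in [12,15].

The smallest *enclosing* ellipsoid behaves differently. Its mean radius can be approximated within $\sqrt{\pi/2}+\varepsilon$ in polynomial time [1].

The authors of [6] also singled out the problem, called $T$ there, of deciding whether a given ball lies in $Z$. They saw it as a possible obstacle for one particular algorithm. Containment problems for zonotopes have since been studied in [10,17]. Bhattiprolu [4] recently proved inapproximability of the $L_1\to L_2$ distortion of a subspace, which is a problem of the same kind as $T$.

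Hardness of $T$ does not directly give hardness of a volume problem. Containment can fail because of a single thin direction, and one direction affects the mean radius only through a $p$th root.

### 1.5. The structure and contribution of the paper

Section 2 states the main results. Section 3 contains the central construction, which turns one unknown thin direction into thin directions spread over almost the whole space. It shows that $T$ is an obstacle for every algorithm approximating the three quantities. Section 4 derives the hardness theorem, and Section 5 gives the algorithms.

## 2. The main results

An algorithm *approximates* a positive quantity within $\alpha$ if its output differs from that quantity by a factor of at most $\alpha$. The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$.

**Theorem 3.** *Consider crisp input – interval output models with $\boldsymbol y=[-1,1]^n$ and $n\le2p$. Let $\Phi$ be any of $\operatorname{par}$, $\operatorname{ell}$, $\operatorname{dist}$.*

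*(a) Let $0<\varepsilon<1$. No polynomial-time algorithm approximates $\Phi(Z)$ within $2^{(\log p)^{1-\varepsilon}}$ for all large $p$, unless every problem in NP can be solved in quasi-polynomial time.*

*(b) Under ETH, no polynomial-time algorithm approximates $\Phi(Z)$ within $p^{1/(\log\log p)^6}$ for all large $p$.*

*(c) For some constant $c>0$, approximating $\operatorname{ell}(Z)$ within $1+c/\log^4p$ is NP-hard.*

**Theorem 4.** *Given rational generators of a full-dimensional zonotope $Z\subseteq\mathbb R^p$, one can compute in deterministic polynomial time:*

*(a) an ellipsoid $\mathcal E$ and a parallelepiped $\mathcal P$ with*

$$\mathcal E\subseteq Z\subseteq\mathcal P,\qquad\operatorname{rad}\mathcal P\le2p^{1/4}\operatorname{rad}\mathcal E;$$

*(b) an ellipsoid $\mathcal E'$ and a number $\lambda$ with*

$$\mathcal E'\subseteq Z\subseteq\lambda\mathcal E',\qquad\lambda\le2p^{1/4}\sqrt{\operatorname{dist}(Z)}.$$

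By Lemma 2, the two bodies in (a) certify each other to be optimal within $2p^{1/4}$. Part (b) gives the same ratio, since $\operatorname{dist}(Z)\ge1$.

## 3. From containment to volume

**Definition 5.** Let $B\in\mathbb Q^{k\times d}$ have full column rank, and let $C\in\mathbb Q^{m\times d}$ be nonzero. Their *relative inradius* is

$$r(B,C)=\min\{\|Bx\|_1:\|Cx\|=1\}.$$

For $C=I$, this is the radius of the largest ball in the zonotope generated by the rows of $B$. Comparing it with a given number is problem $T$.

**Theorem 6.** *Given $B$, $C$ and a rational $\varepsilon\in(0,\frac12]$, one can construct, in time polynomial in the input size and $1/\varepsilon$, a rational $K>0$ and a full-dimensional zonotope $Z\subseteq\mathbb R^p$ with $p\ge d$ and at most $2p$ generators, such that for $r=r(B,C)$:*

*(a) $(1-\varepsilon)r\le\operatorname{ell}(Z)\le(1+\varepsilon)r$;*

*(b) $(1-\varepsilon)r\le\operatorname{par}(Z)\le(1+\varepsilon)\sqrt{\mathrm e}\,r$;*

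*(c) $K\sqrt p/(3r)\le\operatorname{dist}(Z)\le2K\sqrt p/r$.*

The idea is to store each coordinate of $Cx$ at a random address. The addresses are pairwise independent polynomials, so the stored vector is spread evenly over a large space. Nevertheless, the values of all these polynomials at one point are determined by just two field elements. Comparatively few extra coordinates therefore suffice to read $x$ back and charge $\|Bx\|_1$.

Randomizing a witness so that it covers an entire instance is an idea used by Feige and Kilian [11] for the chromatic number. Here we have to control second moments.

### 3.1. A hashing lemma

Let $\mathbb F$ be the field with $q$ elements. Let $\mathcal A$ be the set of the $q^4$ polynomials over $\mathbb F$ of degree at most three. For $f\in\mathbb R^{\mathcal A}$ and $z,c\in\mathbb F$, put

$$(\pi_zf)(c)=\sum_{P:\,P(z)=c}f(P),\qquad\theta=7q^{-1/3}.$$

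The following estimate is a standard argument from sparse recovery [2,8].

**Lemma 7.** *Every $f\in\mathbb R^{\mathcal A}$ satisfies*

$$\|f\|\le\frac1q\sum_z\|\pi_zf\|_1+\theta\|f\|_1.$$

**Proof.** Assume $\|f\|_1=1$ and let $S=\{P:|f(P)|>q^{-2/3}\}$. Then $|S|\le q^{2/3}$, and the part of $f$ outside $S$ has Euclidean norm at most $q^{-1/3}$. Hence

$$\|f\|\le\sum_{P\in S}|f(P)|+q^{-1/3}.$$

Fix $z$. If a fiber $F=\{P:P(z)=c\}$ contains some $P\in S$, then

$$|(\pi_zf)(c)|\ge\sum_{P'\in F\cap S}|f(P')|-2\sum_{P'\in F\setminus\{P\}}|f(P')|.$$

Summing over these fibers gives

$$\|\pi_zf\|_1\ge\sum_{P\in S}|f(P)|-2\sum_{P\in S}\ \sum_{P'\ne P:\ P'(z)=P(z)}|f(P')|.$$

Distinct members of $\mathcal A$ agree in at most three points. So the subtracted term has average at most $2|S|\cdot3/q\le6q^{-1/3}$ over $z$. □

### 3.2. The construction

*Normalization.* Let $\tau=\operatorname{tr}\big(C(B^TB)^{-1}C^T\big)$. The maximum of $\|Cx\|^2/\|Bx\|^2$ lies in $[\tau/m,\tau]$, so

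$$\tau^{-1/2}\le r\le\sqrt{km}\,\tau^{-1/2}.$$

Multiplying $B$ by a suitable power of two, we may assume

$$1\le r\le R:=2km.$$

At the end, this scaling is undone by rescaling $Z$ and $K$. Choose an integer $L\ge R$ of polynomial bit length such that, for all $x$,

$$L^{-1}\|x\|\le\|Bx\|_1\le L\|x\|,\qquad\|Cx\|_1\le L\|x\|.$$

Let $s=\max\{k,m,\lceil\log L\rceil\}$. Let $q$ be the least power of $8$ with $q\ge(c_0s^3/\varepsilon)^3$, where $c_0$ is a large absolute constant. Fix distinct elements $u_i\in\mathbb F$ for $i\in\mathbb Z_m$. We index the rows of $C$ by $\mathbb Z_m$ as well.

*Coordinates.* A vector of $\mathbb R^p$ is a pair $v=(f,x)$, where

- $f$ consists of vectors $f_i\in\mathbb R^{\mathcal A}$ for $i\in\mathbb Z_m$, giving $p_1=mq^4$ coordinates;
- $x$ consists of vectors $x_{z,a,b,j}\in\mathbb R^d$ for $z,a,b\in\mathbb F$ and $j\in\mathbb Z_m$, giving $p_2=dmq^3$ coordinates.

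Thus $p=p_1+p_2$ and $p_2/p\le d/q$. Put $K=R\theta$. For $c_0$ large enough, we have $q\ge\max\{m,2k,d^3,10/\varepsilon\}$ and

$$K\sqrt m\le\frac\varepsilon{10},\qquad\Delta:=(4L^2qp)^{2d/q}\le1+\frac\varepsilon{10}. \tag{3}$$

Indeed, $K\sqrt m=O(s^3q^{-1/3})$ and $\log\Delta=O(s^2q^{-1}\log q)$.

*The zonotope.* For $i\in\mathbb Z_m$ and $z,c\in\mathbb F$, define the linear form

$$D_{i,z,c}(v)=(\pi_zf_i)(c)-\sum_{j\in\mathbb Z_m}\ \sum_{a,b:\ a+u_ib=c}(Cx_{z,a,b,j})_{i+j}.$$

Set

$$
\begin{aligned}
h_0(v)&=\frac1q\sum_{z,a,b,j}\|Bx_{z,a,b,j}\|_1+\frac Rq\sum_{i,z,c}|D_{i,z,c}(v)|,\\
h(v)&=K\|f\|_1+h_0(v).
\end{aligned} \tag{4}
$$

The function $h$ is a norm of the form (1), so it is the support function of a full-dimensional zonotope $Z$. There are at most $mq^4+kmq^3+mq^2\le2p$ generators, and they are computable in the required time.

Estimating (4) term by term gives the crude bounds

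$$K\|f\|_1+\frac{\|x\|}{qL}\le h(v)\le4L^2\sqrt p\,\|v\|. \tag{5}$$

### 3.3. A large inscribed ellipsoid

Apply Lemma 7 to $f_i$ and use the definition of $D_{i,z,c}$:

$$\|f_i\|\le\frac1q\sum_{z,a,b,j}|(Cx_{z,a,b,j})_{i+j}|+\frac1q\sum_{z,c}|D_{i,z,c}(v)|+\theta\|f_i\|_1.$$

Take the Euclidean norm of both sides over $i$. Cyclic shifts preserve this norm, so the triangle inequality gives

$$\|f\|\le\frac1q\sum_{z,a,b,j}\|Cx_{z,a,b,j}\|+\frac1q\sum_{i,z,c}|D_{i,z,c}(v)|+\theta\|f\|_1.$$

Since $r\|Cw\|\le\|Bw\|_1$ for every $w$, and $r\le R$, we obtain

$$r\|f\|\le h(v). \tag{6}$$

A convex combination of the squares of (6) and of the left inequality in (5) yields

$$h(v)^2\ge\Big(1-\frac1q\Big)r^2\|f\|^2+\frac{\|x\|^2}{q^3L^2}.$$

By (2), the right side defines an ellipsoid in $Z$. It has $p_1$ semi-axes of length $r\sqrt{1-1/q}$ and $p_2$ semi-axes of length $(q^{3/2}L)^{-1}\ge r/(4L^2qp)$. Therefore

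$$\operatorname{ell}(Z)\ge r\sqrt{1-1/q}\,/\Delta\ge(1-\varepsilon)r.$$

### 3.4. No inscribed ellipsoid is much larger

Let $w$ satisfy $\|Cw\|=1$ and $\|Bw\|_1=r$. Choose $P,P'\in\mathcal A$ and $j\in\mathbb Z_m$ independently and uniformly. Define a random vector $v=(f,x)$ by

$$f_i(P+u_iP')=(Cw)_{i+j}\quad(i\in\mathbb Z_m),\qquad x_{z,P(z),P'(z),j}=w\quad(z\in\mathbb F),$$

with all other entries zero.

If $c=P(z)+u_iP'(z)$, both terms of $D_{i,z,c}(v)$ equal $(Cw)_{i+j}$. Otherwise both are zero. So all these forms vanish, and

$$h(v)=r+K\|Cw\|_1\le(1+\varepsilon/10)\,r. \tag{7}$$

Let $U$ be the subspace of vectors $(f,0)$ in which every $f_i$ has zero sum. Its dimension is $p'=m(q^4-1)$. Let $\Pi$ be the orthogonal projection onto $U$. The $i$th block of $\Pi v$ is

$$(Cw)_{i+j}\,\big(\delta_{P+u_iP'}-q^{-4}\mathbf 1\big),$$

where $\delta$ denotes a coordinate vector and $\mathbf 1$ is the all-ones vector.

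The polynomials $P+u_iP'$ are uniform, pairwise independent, and independent of $j$. Hence different blocks are uncorrelated. Also $\mathbb E(Cw)_{i+j}^2=1/m$, so each block has second moment

$$\frac1{mq^4}\big(I-q^{-4}\mathbf 1\mathbf 1^T\big).$$

In other words,

$$\mathbb E\,(\Pi v)(\Pi v)^T=\Pi/p_1. \tag{8}$$

Now let $\mathcal E(A)\subseteq Z$. Write $A$ in block form with respect to $U\oplus U^\perp$. Let $A_0$ be its $U^\perp$-block and let $A_1$ be the Schur complement on $U$. Then $\det A=\det A_0\det A_1$, and

$$(\Pi v)^TA_1(\Pi v)=\min_{u\in U^\perp}(v+u)^TA(v+u)\le h(v)^2.$$

Taking expectations and using (7) and (8), we get

$$\operatorname{tr}A_1\le p_1(1+\varepsilon/10)^2r^2.$$

By the inequality of arithmetic and geometric means,

$$(\det A_1)^{1/(2p')}\le r':=\frac{(1+\varepsilon/10)\,r}{\sqrt{1-q^{-4}}}.$$

By (2) and (5), the eigenvalues of $A_0$ are at most $(4L^2\sqrt p)^2$. Its order is $p_2+m\le2dp/q$. Since $r'\ge1$, it follows that

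$$\operatorname{rad}\mathcal E(A)\le r'\Delta\le(1+\varepsilon)r.$$

This proves Theorem 6(a). Part (b) follows from Lemma 2.

### 3.5. Pairs of ellipsoids

By (5), $Z$ contains the box with half-sides $K$ in the $f$-coordinates and $(qL\sqrt p)^{-1}$ in the $x$-coordinates. As $K\le1$, the mean radius of this box is at least $K/\Delta$.

If $\mathcal E(A)\supseteq[-1,1]^p$, averaging over the vertices gives $\operatorname{tr}A^{-1}\le1$, and so $\operatorname{rad}\mathcal E(A)\ge\sqrt p$. After rescaling, every ellipsoid containing $Z$ thus has mean radius at least $K\sqrt p/\Delta$. Together with (a), this gives

$$\operatorname{dist}(Z)\ge\frac{K\sqrt p}{\Delta(1+\varepsilon)r}\ge\frac{K\sqrt p}{3r}.$$

For the other bound, note that $h_0$ depends on at most $p_2+mq^2\le2p_2$ linear forms. Apply John's theorem modulo the kernel of $h_0$. It gives a Euclidean seminorm $|\cdot|_0$ with

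$$|v|_0\le h_0(v)\le\sqrt{2p_2}\,|v|_0.$$

Define a Euclidean norm by $|v|_*^2=\frac12\big(r^2\|f\|^2+|v|_0^2\big)$. By (6), $|v|_*\le h(v)$.

Put $\mu=K\sqrt p/r$. Since $q\ge d^3$,

$$\mu^2\ge\theta^2p\ge49q^{1/3}p_2/d\ge2p_2.$$

Hence

$$h(v)\le\mu\big(r\|f\|+|v|_0\big)\le2\mu|v|_*.$$

So $\operatorname{dist}(Z)\le2\mu$, and Theorem 6 is proved. □

## 4. A negative complexity result

By Theorem 6, it remains to show that the relative inradius is hard to approximate. We do not claim hardness of containment as new. The proof in [4] passes through the Euclidean radius of an affine slice of an $\ell_1$-ball, and Lemma 8 follows the same general plan. We give a full argument in order to have a deterministic reduction with an explicit gap.

### 4.1. A small gap

We use the following result of Berman and Karpinski [3]. There are constants $0<\gamma_0<\gamma_1\le1$ such that, for a 3-regular graph, it is NP-hard to distinguish between:

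- YES: some cut contains at least a fraction $\gamma_1$ of the edges;
- NO: every cut contains at most a fraction $\gamma_0$ of the edges.

**Lemma 8.** *There is a constant $c_1>0$ with the following property. From a 3-regular graph with a sufficiently large number $N$ of vertices, one can compute in polynomial time matrices $B,C$ with $N+1$ columns and a rational $r_0>0$ such that*

$$\text{YES}\Rightarrow r(B,C)\le r_0,\qquad\text{NO}\Rightarrow r(B,C)\ge(1+c_1/\log^4N)\,r_0.$$

**Proof.** For $x\in\mathbb R^N$, put $|x|^2=\frac1N\sum_ix_i^2$. Let $|x|_G^2$ be the average of $(x_i-x_j)^2/4$ over the edges. Regularity gives $|x|_G\le|x|$. By convexity, the maximum of $|x|_G^2$ on $[-1,1]^N$ is the largest cut fraction.

Let $\operatorname{ex}(x)$ be the distance from $x$ to this cube in the norm $|\cdot|$:

$$\operatorname{ex}(x)^2=\frac1N\sum_i(|x_i|-1)_+^2.$$

Fix a rational $\delta\in(0,1)$ with $\gamma':=(\sqrt{\gamma_0}+\delta)^2<\gamma_1$.

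*A random test.* Let $\Lambda$ be the least power of $4$ with $\Lambda\ge\max\{64,\log_2N\}$. Let $N'$ be the power of two in $[N,2N)$. We define a random vector $g\in\mathbb R^N$ by choosing one of the following types uniformly.

- Type $0$: $g$ is a uniformly random coordinate vector.
- Type $H$, for each power of two $H\in[\sqrt\Lambda,2\sqrt N]$: the entries of $g$ are 10-wise independent. Each takes the values $4/H$ and $-4/H$ with probability $\rho/2$ each, and is zero otherwise, where $\rho=H^2/(N'\Lambda)$.

There are at most $\Lambda$ types. Each $\rho$ is a power of two in $[1/N',1]$. So type $H$ can be generated by evaluating a random polynomial of degree at most nine over the field with $2N'$ elements. The whole sample space has polynomial size.

Put $\varphi(x)=\mathbb E(|g^Tx|-1)_+$ and $\kappa=\delta^2/(16\Lambda^2)$. We claim that

$$x\in\{\pm1\}^N\ \Rightarrow\ \varphi(x)=O(\Lambda^{-5}), \tag{9}$$

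$$\operatorname{ex}(x)=\delta\ \Rightarrow\ \varphi(x)\ge\kappa. \tag{10}$$

For (9), type $0$ contributes nothing. For type $H$, expand $\mathbb E(g^Tx)^{10}$. Only terms in which every index occurs an even number of times survive, and they involve at most five indices. Since $N\rho\le H^2/\Lambda$ and $H^2/\Lambda\ge1$,

$$\mathbb E(g^Tx)^{10}=O\big(H^{-10}(H^2/\Lambda)^5\big)=O(\Lambda^{-5}).$$

Now use $(|t|-1)_+\le t^{10}$.

For (10), we have $|x|\le2$, so all $|x_i|\le2\sqrt N$. Under type $0$, the expectation of $(|g^Tx|-1)_+$ is at least

$$\frac1{\sqrt\Lambda\,N}\sum_{i:\ |x_i|<\sqrt\Lambda}(|x_i|-1)_+^2.$$

For type $H$, let $I=\{i:H\le|x_i|<2H\}$. Then

$$\frac1{8\Lambda N}\sum_{i\in I}x_i^2\le|I|\rho\le\frac4\Lambda.$$

For $i\in I$, let $E_i$ be the event that $g_i\ne0$ and $|g^Tx-g_ix_i|\le2$. This event implies $|g^Tx|\ge2$. Given $g_i\ne0$, the second moment of $g^Tx-g_ix_i$ is at most $64/\Lambda$. Chebyshev's inequality gives $\Pr(E_i)\ge\rho(1-16/\Lambda)$. Also $\Pr(E_i\cap E_j)\le\rho^2$ for $i\ne j$. By the Bonferroni inequality,

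$$\Pr(|g^Tx|\ge2)\ge|I|\rho\Big(1-\frac{18}\Lambda\Big)\ge\frac1{16\Lambda N}\sum_{i\in I}x_i^2.$$

Every coordinate is accounted for by one of the types. Averaging over the types gives $\varphi(x)\ge\operatorname{ex}(x)^2/(16\Lambda^2)$, which is (10).

*The instance.* Define $B$ and $C$ on pairs $(x_0,x)\in\mathbb R^{1+N}$ by

$$
\begin{aligned}
\|B(x_0,x)\|_1&=\tfrac12\,\mathbb E\big(|x_0+g^Tx|+|x_0-g^Tx|\big)=\mathbb E\max\{|x_0|,|g^Tx|\},\\
\|C(x_0,x)\|^2&=x_0^2+\eta|x|_G^2.
\end{aligned}
$$

Here $C$ has one row for $x_0$ and one for each edge, and $\eta\in[\kappa^2/16,\kappa^2/4]$ is chosen so that its entries are rational. Type $0$ ensures that $B$ has full column rank. By homogeneity and continuity,

$$r(B,C)^2=\inf_x\frac{(1+\varphi(x))^2}{1+\eta|x|_G^2}. \tag{11}$$

In the YES case, a best cut and (9) give

$$r(B,C)^2\le\frac{1+O(\Lambda^{-5})}{1+\eta\gamma_1}.$$

Consider the NO case. If $\operatorname{ex}(x)\le\delta$, then $|x|_G\le\sqrt{\gamma_0}+\delta$. The ratio in (11) is then at least $1/(1+\eta\gamma')$.

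If $\operatorname{ex}(x)>\delta$, choose $\sigma>1$ with $\operatorname{ex}(x/\sigma)=\delta$. The function $\varphi$ is convex and $\varphi(0)=0$, so (10) gives $\varphi(x)\ge\sigma\kappa$. Moreover, $\eta|x|_G^2\le4\eta\sigma^2\le\sigma^2\kappa^2$. So the ratio is at least $1$.

Thus $r(B,C)^2\ge1/(1+\eta\gamma')$ in the NO case. Since $\eta=\Theta(\Lambda^{-4})$, $\Lambda=\Theta(\log N)$ and $\gamma'<\gamma_1$, the lemma follows. □

### 4.2. Amplification

The next lemma is the tensor product argument of Indyk and Szarek [13].

**Lemma 9.** $r(B\otimes B',C\otimes C')=r(B,C)\,r(B',C')$.

**Proof.** Write $r,r'$ for the two factors. Rank-one tensors give the upper bound. For the lower bound, regard a tensor as a matrix $Y$ and put $V=CYB'^T$. Apply the definition of $r$ to the columns, then Minkowski's inequality, then the definition of $r'$ to the rows:

$$\|BYB'^T\|_1\ge r\sum_j\Big(\sum_iV_{ij}^2\Big)^{1/2}\ge r\Big(\sum_i\Big(\sum_j|V_{ij}|\Big)^2\Big)^{1/2}\ge rr'\|CYC'^T\|_F.$$

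Here $\|\cdot\|_F$ is the Frobenius norm. □

### 4.3. Proof of Theorem 3

Take $B,C$ from Lemma 8. Apply Theorem 6, with accuracy $\frac12$, to their $t$th tensor powers. This takes time $N^{O(t)}$ and gives a zonotope $Z$ with $N\le p\le N^{O(t)}$. By Section 1.1, it is the OLS-set of a model of the required form.

Each of $\operatorname{par}(Z)$, $\operatorname{ell}(Z)$ and $\operatorname{dist}(Z)$ determines $r(B,C)^t$ up to an absolute constant factor. In the YES and NO cases, the values of $r(B,C)^t$ differ by a factor $\exp(\Omega(t/\log^4N))$. So an $\alpha$-approximation distinguishes the cases, for large $N$, provided that

$$1+\log\alpha=o(t/\log^4N). \tag{12}$$

For (a), take $t=\lceil(\log N)^{6/\varepsilon}\rceil$. Then

$$\log\alpha=O\big((t\log N)^{1-\varepsilon}\big)=O(t/\log^5N).$$

So (12) holds, and the total running time is quasi-polynomial.

For (b), fix any $\zeta>0$ and take $t=\lceil N^\zeta\rceil$. The function $\log p/(\log\log p)^6$ is eventually increasing, so again $\log\alpha=O(t/\log^5N)$. The total running time is $2^{O(N^\zeta\log N)}$. Since $\zeta$ is arbitrary and the graph problem is NP-hard, this contradicts ETH.

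For (c), take $t=1$ and apply Theorem 6(a) with accuracy a sufficiently small multiple of $\log^{-4}N$. The reduction is polynomial, and a gap $1+\Omega(\log^{-4}N)$ remains. As $p\ge N$, the claim follows. □

## 5. A positive complexity result

We now prove Theorem 4. Both algorithms solve one linear program per generator at each step. This device is familiar from dictionary learning [19] and from the computation of $\ell_1$-sensitivities [20].

### 5.1. Lewis weights

**Lemma 10** ([7,18]). *For each fixed $\varepsilon>0$, one can compute in polynomial time rational weights $w_i>0$ such that $M=\sum_ig_ig_i^T/w_i$ satisfies*

$$g_i^TM^{-1}g_i\le w_i^2\ \text{ for all }i,\qquad W:=\sum_iw_i\le(1+\varepsilon)p.$$

*Consequently,*

$$v^TMv\le h(v)^2\le W\,v^TMv. \tag{13}$$

**Proof.** Let $\ell_i(w)=(g_i^TM(w)^{-1}g_i)^{1/2}$. The map $\ell$ is monotone and homogeneous of degree $\frac12$. It therefore contracts the distance $\max_i|\log(w_i/w_i')|$ by a factor of two.

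Iterate $\ell$ with rounding, and then rescale. In polynomial time this gives weights with $\ell_i(w)\le w_i\le\sqrt{1+\varepsilon}\,\ell_i(w)$. The identity $\sum_i\ell_i(w)^2/w_i=p$ bounds $W$.

The left inequality in (13) follows from $|g_i^Tv|\le w_i(v^TMv)^{1/2}$. The right one is the Cauchy–Schwarz inequality. □

### 5.2. The parallelepiped and the inscribed ellipsoid

Use Lemma 10 with $\varepsilon=1$, and fix a rational $\omega\in[\sqrt{2p},2\sqrt p]$. Orthogonality below refers to the inner product $v^TMv'$, and $\|\cdot\|_M$ is the corresponding norm.

{1} **for** $k=1,\dots,p$ **do**

{2} $\quad\Pi_k:=$ the orthogonal projection onto $\{v_1,\dots,v_{k-1}\}^\perp$

{3} $\quad$for each $i$, maximize $g_i^T\Pi_kv$ subject to $h(v)\le1$

{4} $\quad v_k:=$ the one of these $n$ maximizers with the largest $\|\Pi_kv\|_M$

{5} **end do**

{6} $\mathcal P:=\{\xi:|v_k^T\xi|\le1\text{ for all }k\}$

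{7} $\mathcal E:=\mathcal E(A)$, where $\displaystyle v^TAv=\frac1{2\omega}\sum_k\frac{(v^TM\Pi_kv_k)^2}{\|\Pi_kv_k\|_M^4}$.

**Proof of Theorem 4(a).** Step {3} is a linear program over the fixed polytope

$$\Big\{(v,t):-t_i\le g_i^Tv\le t_i,\ \sum_it_i\le1\Big\}.$$

We take vertex solutions, whose bit length is polynomially bounded independently of $k$. All outputs are rational, and the running time is polynomial.

For the analysis, choose coordinates in which $M=I$. Then $\|g_i\|\le w_i$ and $h(v)\le\omega\|v\|$. Put $a_k=1/\|\Pi_kv_k\|$. We show that

$$a_k\le\omega,\qquad\text{and}\qquad\|\Pi_kv\|^2\le1/a_k\ \text{ whenever }h(v)\le1. \tag{14}$$

Some vector $c=\Pi_kg_i$ is nonzero. Its linear program has value at least $\|c\|^2/h(c)\ge\|c\|/\omega$. The corresponding maximizer therefore satisfies $\|\Pi_kv\|\ge1/\omega$. By step {4}, this proves the first inequality. In particular, the vectors $v_k$ are linearly independent.

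By step {4} again, the $i$th linear program has value at most $w_i/a_k$. So if $h(v)\le1$, then $|g_i^T\Pi_kv|\le w_i/a_k$ for every $i$. Hence

$$\|\Pi_kv\|^2=v^TM\Pi_kv=\sum_i\frac{(g_i^Tv)(g_i^T\Pi_kv)}{w_i}\le\frac{h(v)}{a_k}\le\frac1{a_k}.$$

This proves (14).

Since $h(v_k)\le1$, we have $Z\subseteq\mathcal P$. Also $|\det(v_1,\dots,v_p)|=\prod_ka_k^{-1}$, so

$$\operatorname{rad}\mathcal P=\Big(\prod_ka_k\Big)^{1/p}.$$

The ellipsoid $\mathcal E$ has semi-axes $a_k/\sqrt{2\omega}$ along the orthonormal vectors $a_k\Pi_kv_k$. Thus

$$\operatorname{rad}\mathcal P=\sqrt{2\omega}\,\operatorname{rad}\mathcal E\le2p^{1/4}\operatorname{rad}\mathcal E.$$

It remains to show $\mathcal E\subseteq Z$. Let $h(v)\le1$, and let $b_1,\dots,b_p$ be the coordinates of $v$ in this orthonormal basis. For $\tau>0$, let $j$ be the first index with $a_j>\tau$, if there is one. By (14),

$$\sum_{k:\ a_k>\tau}b_k^2\le\|\Pi_jv\|^2\le\frac1{a_j}<\frac1\tau.$$

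Therefore

$$\sum_ka_k^2b_k^2=\int_0^\omega2\tau\sum_{k:\ a_k>\tau}b_k^2\,d\tau\le2\omega.$$

This says that $v^TAv\le1$, and (2) applies. □

### 5.3. The pair of ellipsoids

**Proof of Theorem 4(b).** Compute by linear programming

$$s_i=\max\{g_i^Tv:h(v)\le1\},\qquad S=\sum_is_i,\qquad A=\sum_ig_ig_i^T/s_i.$$

From $|g_i^Tv|\le s_ih(v)$ we get $v^TAv\le h(v)^2$. The Cauchy–Schwarz inequality gives $h(v)^2\le S\,v^TAv$. So

$$\mathcal E(A)\subseteq Z\subseteq\sqrt S\,\mathcal E(A).$$

The numbers $s_i$ do not depend on the choice of coordinates. Choose coordinates in which $\|v\|\le h(v)\le\operatorname{dist}(Z)\|v\|$. Then $s_i\le\|g_i\|$. For a standard Gaussian vector $\gamma$,

$$\sqrt{2/\pi}\,\sum_i\|g_i\|=\mathbb E\,h(\gamma)\le\operatorname{dist}(Z)\sqrt p.$$

Thus $\sqrt S\le(\pi p/2)^{1/4}\sqrt{\operatorname{dist}(Z)}$. Output $\mathcal E'=\mathcal E(A)$ and a rational $\lambda\in[\sqrt S,\frac32\sqrt S]$. □

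## 6. Conclusion

For the OLS-set of the crisp input – interval output model, the smallest enclosing ellipsoid can be approximated efficiently within a constant factor in mean radius. We have shown that this is impossible for enclosing parallelepipeds, inscribed ellipsoids and homothetic pairs of ellipsoids, unless NP has quasi-polynomial algorithms. Under ETH, the unavoidable loss is almost polynomial in $p$. On the other hand, a loss of $2p^{1/4}$ is always attainable.

The bounds do not match. We do not know whether the exponent $\frac14$ is optimal, or whether some fixed positive exponent is necessary. By Theorem 6, the second question would be answered by showing that the relative inradius is hard to approximate within a fixed power of the input size.
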